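\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\renewcommand{\P}{\mathcal P}
\newcommand{\N}{\mathcal N}
\newcommand{\hr}[1]{\overrightarrow{#1}}
\newcommand{\hl}[1]{\overleftarrow{#1}}
\newcommand{\sep}{\mathord{\diamond}}
\newcommand{\dd}{\mathord{\bullet}\mathord{\bullet}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{Three rules make taking-and-merging games undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

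\begin{document}
\maketitle

\begin{abstract}
In a taking-and-merging game, two players take turns erasing a factor $\ta^k$ or $\tb^\ell$ from a word over $\{\ta,\tb\}$, the exponents ranging over prescribed finite sets. Duch\^ene, Marsault, Parreau and Rigo proved that, given an arbitrary length-reducing rewrite game and a star-free language, one cannot decide whether the language contains a winning position. We show that this is already undecidable for one fixed taking-and-merging game, in which the erasable factors are $\ta^4$, $\ta^{14}$ and $\tb^2$. Taking-and-merging games with at most two rules lead to a decidable problem, so three is optimal in this class. It follows that neither the winning nor the losing positions of our game form a context-free language.

We also prove a conjecture of the same authors: it is undecidable whether the winning positions of a given length-reducing rewrite game form a regular language. This problem is r.e.-complete, even over two letters.
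\end{abstract}

\section{Introduction}

A \emph{rewrite game}, in the sense of Waldmann~\cite{Waldmann}, is given by a finite terminating set of rules $u\longrightarrow v$ on the words over a finite alphabet. Two players alternately replace one occurrence of a left-hand side by the corresponding right-hand side, and a player who cannot move loses. A word is an \emph{$\N$-position}, or a winning position, if the player to move can force a win. Otherwise it is a \emph{$\P$-position}. The game is \emph{strongly terminating} if $|u|>|v|$ for every rule.

Since positions are words, the solution of a rewrite game is a formal language. Waldmann showed that the Grundy sequence of an octal game is eventually periodic exactly when the associated rewrite game has finitely many Grundy values, each taken on a regular language. Duch\^ene, Marsault, Parreau and Rigo~\cite{DMPR} pursued this approach and raised two decision problems.

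\begin{problem}\label{pb:exists}
Given a strongly terminating game and a regular language $L$, decide whether $L$ contains an $\N$-position.
\end{problem}

\begin{problem}\label{pb:regular}
Given a strongly terminating game, decide whether its set of $\N$-positions is regular.
\end{problem}

They proved that Problem~\ref{pb:exists} is undecidable, even for star-free $L$ \cite[Theorem~24]{DMPR}. Their reduction writes the transitions of a Turing machine into the rules, so the alphabet and the number of rules grow with the machine. They conjectured that Problem~\ref{pb:regular} is undecidable too \cite[Conjecture~35]{DMPR}.

Among related results, Larsson and W\"astlund~\cite{LW} showed that one cannot decide whether two invariant games on several heaps have the same $\P$-positions. There too the rules are part of the input. Mizuno, Yoshinaka and Shinohara~\cite{MYS} introduced \textsc{StrNim}, where any power of a letter may be erased. This game has infinitely many rules, and they deduce from the solution of \textsc{Nim} that its $\P$-positions over three letters are not context-free. Inoue and Inazu~\cite{II} study games in which suffixes are erased, together with some variants.

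We use \cite{HU} and \cite{Siegel} as references for standard facts on languages and on impartial games.

\subsection*{Taking-and-merging games}

A \emph{taking-and-merging game}~\cite{DMPR} is a rewrite game over $\{\ta,\tb\}$ whose rules all have the form $\ta^k\longrightarrow\varepsilon$ or $\tb^\ell\longrightarrow\varepsilon$. It is denoted by the set of its left-hand sides. Such rules cannot write a letter or test a context, and the undecidability of Problem~\ref{pb:exists} is given in~\cite{DMPR} as the reason for concentrating on this class. It is shown there that the $\P$-positions are not regular when both letters have rules and all exponents exceed~$1$, and that they are context-free for the games $\{\ta^k,\tb^\ell\}$. We know of no earlier undecidability result for this class.

Our main result is that Problem~\ref{pb:exists} is undecidable for a single taking-and-merging game, with the least possible number of rules.

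\begin{theorem}\label{th:main}
Let $G$ be the game $\{\ta^4,\ta^{14},\tb^2\}$.
\begin{enumerate}
\item It is undecidable whether a given star-free language over $\{\ta,\tb\}$ contains an $\N$-position of~$G$. The same holds for $\P$-positions.
\item For taking-and-merging games with at most two rules, both questions are decidable for all regular languages.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:cf}
Neither the $\P$-positions nor the $\N$-positions of $G$ form a context-free language.
\end{corollary}

Our second result settles the conjecture. Here the games are general strongly terminating games.

\begin{theorem}\label{th:regular}
Problem~\ref{pb:regular} is r.e.-complete, hence undecidable, even for games over a two-letter alphabet.
\end{theorem}

In the proof of Theorem~\ref{th:main}, the game does not run a machine. The starting position lists an entire computation, and one player may challenge it in two ways. Each challenge compares the left part of the word with the right part, with a different shift. Checking a computation by two such comparisons is a classical idea, which goes back to the work on intersections of context-free languages~\cite{Hartmanis}. What has to be done here is to make the players carry out the comparisons, although they may erase letters anywhere in the word at any time.

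Section~\ref{sec:game} solves a few families of positions of $G$. Section~\ref{sec:compare} assembles them into a position that performs the two comparisons. Theorem~\ref{th:main} and Corollary~\ref{cor:cf} are proved in Section~\ref{sec:main}, and Theorem~\ref{th:regular} in Section~\ref{sec:regular}.

\section{The game $\{\ta^4,\ta^{14},\tb^2\}$}\label{sec:game}

We identify the word $\ta^{e_0}\tb\ta^{e_1}\tb\cdots\tb\ta^{e_s}$ with the sequence of \emph{piles} $(e_0,\ldots,e_s)$, where $e_i\ge0$. A move of $G$ either \emph{takes} $4$ or $14$ tokens from a pile, or \emph{merges} the two neighbours of an empty pile, replacing a factor $(x,0,y)$ by $(x+y)$.

\subsection{A parity invariant}

For a position $w=(e_0,\ldots,e_s)$, let
\[
S(w)=\sum_i\lfloor e_i/4\rfloor .
\]
A move is \emph{exceptional} if it preserves the parity of $S$. Taking $4$ is never exceptional, and neither is taking $14$ from a pile of size $14$ or $15$. No larger pile will occur. Merging $x$ and $y$ is exceptional if and only if $(x\bmod4)+(y\bmod4)<4$.

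In a game starting from $w$, we call the first player \emph{Alice} if $S(w)$ is even and \emph{Bob} if $S(w)$ is odd. The second player gets the other name. This naming is preserved by every move that is not exceptional. As $S$ vanishes on final positions, \emph{Bob wins every play with no exceptional move, and Alice wins every play with exactly one}.

\begin{example}
Bob starts from $(3,0,15)$. He wins the play
\[
(3,0,15)\longrightarrow(3,0,11)\longrightarrow(14)\longrightarrow(10)\longrightarrow(6)\longrightarrow(2),
\]
which has no exceptional move. Alice starts from $(1,0,1)$, and wins by the exceptional move to $(2)$.
\end{example}

A pile is \emph{inert} if its size belongs to $\{1,2,3,5,6,7,9,10,11,13,15\}$. Taking from an inert pile leaves an inert pile, so it never creates an empty one. Two inert piles form a \emph{balanced pair} if their sum is $4$, $8$ or $12$. Taking from a balanced pair leaves a balanced pair, and merging a balanced pair is not exceptional.

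A \emph{fuse} is a factor
\[
(l_j,\ldots,l_1,x,r_1,\ldots,r_j),\qquad j\ge0,\quad 0\le x\le15,
\]
in which every pair $(l_i,r_i)$ is balanced. It is \emph{lit} if $x\in\{0,4,8,12\}$. A move inside a fuse is not exceptional, and it leaves a fuse, which is lit if the original one was. A fuse affects the other piles only once it has been reduced to $(0)$, when it allows its two neighbours to be merged.

\begin{lemma}\label{lem:end}
In the following positions, the winner does not depend on the moves chosen.
\begin{enumerate}
\item Bob wins any concatenation of inert piles and of factors
\[
(3,E,3),\qquad(3,E,7),\qquad(7,E,3),\qquad(3,E,7,E',3),
\]
where $E$ and $E'$ stand for fuses.
\item Alice wins any position made of inert piles and one factor $(1,E,1)$, where $E$ is a lit fuse.
\item Alice wins any position made of inert piles and one factor
\[
(l_{t+1},\ldots,l_1,\,x,\,z_1,\ldots,z_t,\,y,\,r_1,\ldots,r_{t+1}),\qquad t\ge0,
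\]
where $x,y\in\{0,4\}$, the other entries lie in $\{1,2,3\}$, and $l_i+z_i=r_i+z_{t+1-i}=4$ for $1\le i\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Only the merges of the two neighbours of a fuse need attention. The first such merge in a factor joins two piles congruent to $3$ modulo $4$, and gives $6$ or $10$. In a factor with two fuses, the second one joins $3$ with $2$, $6$ or $10$, and gives $5$, $9$ or $13$. These merges are not exceptional, and the resulting piles are inert.

(ii) A lit fuse with two neighbours always offers a move, so the two piles of size $1$ are eventually merged. This is the first exceptional move, and afterwards all piles are inert.

(iii) A move is always available at $x$, and taking tokens preserves the form of the position. If $t\ge1$, a merge is not exceptional and gives a position of the same form with $t-1$ in place of $t$. If $t=0$, a merge joins a pile in $\{1,2,3\}$ with a pile in $\{0,4\}$. It is exceptional, and afterwards all piles are inert.
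\end{proof}

\subsection{Positions with forced moves}

Consider a position in which one pile, the \emph{centre}, has size $0$, $4$, $8$ or $12$, and all the others are inert. The \emph{pair at distance $i$} consists of the $i$-th pile on each side of the centre. We name four kinds of unbalanced pairs, regardless of the order of the two piles:
\[
\text{$A$-pair: }(15,3),\qquad \text{$B$-pair: }(15,1),\qquad
\text{$A$-stop: }(1,1),\qquad \text{$B$-stop: }(3,3).
\]
Alice \emph{owns} the $A$-pairs and $A$-stops, and Bob owns the $B$-pairs and $B$-stops.

\begin{definition}
Such a position is a \emph{duel} if, for some $j\ge3$, the pair at distance $j$ is a stop, the pairs at distances $1$ and $2$ are balanced, and each pair in between is balanced, an $A$-pair or a $B$-pair. The \emph{trace} of the duel is the word over $\{A,B\}$ that lists the $A$-pairs and $B$-pairs before the stop, by increasing distance.
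\end{definition}

\begin{lemma}\label{lem:duel}
Consider a duel with Bob to move.
\begin{enumerate}
\item If its trace is a prefix of $BABA\cdots$, then the owner of the stop wins.
\item If its trace has a prefix in $(BA)^*A$, then Bob wins.
\end{enumerate}
\end{lemma}

\begin{proof}
In any position with a centre, the piles enclosed by the first unbalanced pair form a lit fuse. We make three observations about this pair. The first two use nothing about the more distant piles except that they are inert.

First, if the pair is a stop, then its owner wins by Lemma~\ref{lem:end}, whoever is to move.

Second, suppose that it is an $A$-pair or a $B$-pair at distance at least $2$, and that its owner is \emph{not} to move. Then the owner loses. Indeed, Alice turns a $B$-pair into $(1,1)$ by taking $14$, and Lemma~\ref{lem:end}(ii) applies. Bob turns an $A$-pair into $(11,3)$ by taking $4$. Alice cannot merge this pair in one move, so Bob then lowers it to $(7,3)$, unless she has done so herself. Lemma~\ref{lem:end}(i) applies.

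Third, suppose that it is an $A$-pair or a $B$-pair at distance at least $3$, and that its owner is to move. The owner can balance it: Alice turns $(15,3)$ into $(1,3)$, and Bob turns $(15,1)$ into $(11,1)$. Every other move loses. If Bob takes $14$ from his pair, he creates an $A$-stop. If Alice takes $4$ from hers, Bob answers by creating $(7,3)$. After a move outside the pair, it is still the first unbalanced pair and its distance is at least $2$, so the second observation applies.

Thus, when the player to move owns the first letter of the trace, the duel has the same winner as the duel obtained by balancing that pair. In the new duel, this letter is deleted and the other player is to move. By iterating, we reach the first observation in case~(i) and the second in case~(ii).
\end{proof}

\section{One position performs two comparisons}\label{sec:compare}

\subsection{Construction of the position}

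Fix an integer $c\ge2$. A subset $X$ of $\{1,\ldots,c\}$ is coded by a \emph{left cell} $\lambda(X)$ and by a \emph{right cell} $\rho(X)$. A cell has $4c+1$ piles: it consists of $c$ \emph{groups} of four piles, followed by one pile of size~$2$. The $j$-th group is \emph{occupied} if $j\in X$ and \emph{free} otherwise, as shown in Table~\ref{tab:groups}. We also use a special left cell $\zeta$, obtained from $\lambda(\emptyset)$ by replacing its last group by $(3,1,15,1)$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & free group & occupied group\\ \hline
left cell & $(3,1,3,1)$ & $(3,15,15,1)$\\ \hline
right cell & $(1,3,1,3)$ & $(15,3,1,15)$\\ \hline
\end{tabular}
\caption{The groups, read away from the middle of the position.}\label{tab:groups}
\end{table}

\begin{definition}\label{def:w}
Let $m,g,h,p,q$ be positive integers, and let $X_1,\ldots,X_p,Y_1,\ldots,Y_q$ be non-empty subsets of $\{1,\ldots,c\}$. Put $n=m(4c+1)$. The piles of the position $w$ are indexed by an interval of integers, as follows.
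\begin{itemize}
\item Piles $0$ and $n$, the \emph{gates}, have size $14$.
\item Piles $1,\ldots,n-1$ are the first $n-1$ piles of $\rho(\emptyset)^m$, except that pile $5$, the \emph{key}, has size $15$ instead of~$1$.
\item Piles $-1,-2,\ldots$, in this order, are $\lambda(\emptyset)^{h-1}\,\zeta\,\lambda(X_1)\cdots\lambda(X_p)\,(3,3)$.
\item Piles $n+1,n+2,\ldots$ are $\rho(\emptyset)^g\,\rho(Y_1)\cdots\rho(Y_q)\,(1,3,1,1)$.
\end{itemize}
The position $w'$ is obtained from $w$ by taking $14$ from the key.
\end{definition}

In $w$, an even number of piles have size $14$ or $15$, and all others have size $1$, $2$ or $3$. Hence Alice moves first from $w$, and Bob moves first from $w'$. To \emph{open} a gate is to take $14$ from it. To \emph{close} it is to take $4$, which leaves an inert pile of size $10$.

Put $d=g-m-h$. We shall relate the outcomes of $w$ and $w'$ to the condition
\begin{equation}\label{eq:C}
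d\ge0,\qquad d+2m+q<p,\qquad
Y_i\cap X_{d+i}=Y_i\cap X_{d+2m+i}=\emptyset\quad(1\le i\le q).
\end{equation}

\subsection{Each gate leads to one comparison}

For $s\in\{0,n\}$, let $D_s$ be the position obtained from $w'$ by opening gate $s$ and closing the other gate. Bob is to move in $D_s$.

\begin{lemma}\label{lem:check}
Let $e=d+2m$ if $s=0$, and $e=d$ if $s=n$. Alice wins $D_s$ if and only if $e\ge0$, $e+q<p$ and $Y_i\cap X_{e+i}=\emptyset$ for $1\le i\le q$.
\end{lemma}

\begin{proof}
Read from gate $0$, the piles up to the other gate form $\rho(\emptyset)^m$. Read from gate $n$, they form $\lambda(\emptyset)^m$. In both cases the closed gate, of size $10$, replaces the last pile of size $2$. So left cells face right cells around the open gate, and $\rho(Y_i)$ lies $e+i$ cells farther out than $\zeta$.

The last piles of two facing cells form a balanced pair, $(2,2)$ or $(2,10)$. Two facing free groups give four balanced pairs. By Table~\ref{tab:groups}, an occupied right group turns the first of these into an $A$-pair and the fourth into a $B$-pair. An occupied left group turns the second into an $A$-pair and the third into a $B$-pair. The last group of $\zeta$ only turns the third into a $B$-pair. Finally, the nearer end of the position gives a stop. If $e+q<p$, this is the right end, and it gives an $A$-stop. Otherwise it is the left end, and it gives a $B$-stop. As $c\ge2$ and $g\ge1$, the first group on each side is free. Therefore $D_s$ is a duel.

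Suppose that $e<0$. Since $Y_1\neq\emptyset$, the first occupied right group is at most as far out as the last group of $\zeta$. The trace starts with $A$, and Bob wins by Lemma~\ref{lem:duel}(ii).

Suppose that $e\ge0$. The trace starts with the letter $B$ coming from $\zeta$. After that, two facing groups contribute $\varepsilon$, $AB$ or $AABB$, according as none, one or both are occupied. The group that contains the stop contributes $\varepsilon$, $A$ or $AB$. If a contribution $AABB$ occurs, the trace has a prefix in $(BA)^*A$, and Bob wins. If not, the trace alternates, and the owner of the stop wins. So Alice wins exactly when she owns the stop and no two occupied groups face each other.
\end{proof}

\subsection{Bob chooses the comparison}

\begin{proposition}\label{prop:P}
If $w'$ is a $\P$-position, then \eqref{eq:C} holds. Conversely, if \eqref{eq:C} holds and $h>m$, then $w'$ is a $\P$-position.
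\end{proposition}

\begin{proof}
By Lemma~\ref{lem:check}, Condition~\eqref{eq:C} says that Alice wins both $D_0$ and $D_n$.

Suppose that Bob wins $D_s$. From $w'$, he closes the other gate. If Alice opens gate $s$, the position is $D_s$. If she does not, then either she closes it or Bob closes it at his next move. All piles are then inert, and Bob wins by Lemma~\ref{lem:end}(i). So $w'$ is an $\N$-position.

Now suppose that \eqref{eq:C} holds and $h>m$. Then $g>m$ as well, so none of the piles $-n,\ldots,2n$ of $w'$ has size $15$. With both gates open, these piles form a factor as in Lemma~\ref{lem:end}(iii), with $t=n-1$.

If Bob begins by opening a gate, Alice closes the other. If he closes a gate, she opens the other. She reaches $D_0$ or $D_n$ and wins. Any other first move of Bob takes from a pile of size $15$. Alice then opens gate~$0$, and there are two cases.
\begin{itemize}
\item Bob closes gate $n$. The resulting position can also be reached in one move from the $\P$-position $D_0$. So Alice, who is to move, wins.
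\item Bob does anything else. Then Alice opens gate $n$, unless he has just opened it. The position has the form of Lemma~\ref{lem:end}(iii), with $t=n-2$ if Bob has played a merge and $t=n-1$ otherwise. Alice wins again.\qedhere
\end{itemize}
\end{proof}

\subsection{Alice has to start with the key}

The key lets us pass from $\P$-positions to $\N$-positions.

\begin{proposition}\label{prop:N}
The position $w$ is an $\N$-position if and only if $w'$ is a $\P$-position.
\end{proposition}

\begin{proof}
It suffices to show that Alice loses if her first move does not lead to $w'$.

Let $v$ be the index of the first pile of size $15$ to the right of gate $n$. We give each gate a \emph{guard}. The guard of gate $0$ is the key. The guard of gate $n$ is the key or pile $v$, whichever is nearer to it. There is no tie: seen from gate $n$, the key is the fourth pile of a group and pile $v$ is the first pile of a group. In every case, the mirror image of the guard about its gate has size $3$, and the piles between the guard and this image form a fuse. Every guard is at distance at least $4$ from both gates.

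Suppose first that the key guards both gates. After Alice's first move it has size $15$ or $11$, and Bob takes $4$ from it until it has been lowered to $7$. Let $w^*$ be the position $w$ with the key lowered to $7$. It consists of inert piles and one factor $(3,E,7,E',3)$.

Suppose now that the guards are distinct, so that the gates and their guards form two disjoint couples $\{0,5\}$ and $\{n,v\}$. In his first two moves, Bob takes $4$ from an untouched pile of each couple. He starts with the couple in which Alice has played, if there is one, so the other couple still has an untouched pile at his second move. He then takes $4$ again from each of the two chosen piles that is a guard and still has size $11$. Let $w^*$ be the position $w$ with each chosen gate lowered to $10$ and each chosen guard lowered to $7$. Since $2n-v>5$, the intervals $[-5,5]$ and $[2n-v,v]$ are disjoint. Thus $w^*$ consists of inert piles and at most two disjoint factors $(3,E,7)$.

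In both cases, Bob is done before Alice's fifth move. Each merge needs an earlier move of Alice to empty a pile, so she has played at most two merges by then. They involve only piles at distance at most $2$ from a gate that she opened, hence none of the piles chosen by Bob. So his moves are legal, and the moves that lower the chosen piles to their sizes in $w^*$ can be shifted to the beginning of the play. This does not change which moves are exceptional. However the play continues, it is therefore a rearrangement of a play through $w^*$. By Lemma~\ref{lem:end}(i), Bob wins.
\end{proof}

\section{Winning positions in a star-free language}\label{sec:main}

Let $T$ be a deterministic Turing machine with states $Q$, initial state $q_0$, halting states $F$, tape alphabet $\Gamma$, blank symbol $\beta$ and transition function $\delta$, defined exactly on $(Q\setminus F)\times\Gamma$. The tape is infinite to the right. The head starts on the first square, which permanently holds a marker $\$$ and from which it always moves right. Whether $T$ halts on the empty input is an r.e.-complete problem.

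\subsection{Computations as words}

Let $\Delta=\Gamma\cup(Q\times\Gamma)\cup\{\vdash,\dashv,\#\}$. The last three symbols are called \emph{walls}, and a symbol of $Q\times\Gamma$ stands for a square that carries the head. Define $\varphi:\Delta^3\to\Delta$ as follows. We put
\[
\varphi(x,\vdash,z)={\dashv},\qquad \varphi(x,\dashv,z)=\varphi(x,\#,z)=\#.
\]
If $y$ is not a wall, then $\varphi(x,y,z)$ is the content after one step of $T$ of a square $y$ with neighbours $x$ and~$z$. Here a wall counts as a square without the head, a halted head stays in place, and the value is $\beta$ if the triple has several heads.

For $k\ge2$, define a sequence $(s_i)_{i\ge0}$ by
\[
s_0=\#,\qquad s_1\cdots s_k={\vdash}\,(q_0,\$)\,\beta^{k-2},\qquad
s_{i+k}=\varphi(s_{i-1},s_i,s_{i+1})\quad(i\ge1).
\]
Cut $s_1s_2\cdots$ into rows of length $k$. Each row is a wall followed by the first $k-1$ squares of the tape, at successive times. This lasts until the head leaves these squares, after which no row contains a head. Consequently, if some $s_i$ lies in $F\times\Gamma$, then $T$ halts. If $T$ halts, such an $i$ exists for every sufficiently large~$k$.

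\subsection{The languages of starting positions}

Let $U=\Delta\times\mathbb Z/3\mathbb Z$ and $V=\Delta^3\times\mathbb Z/3\mathbb Z$. Identify their disjoint union with $\{1,\ldots,c\}$. For $u\in U$ and $v=(x,y,z,r)\in V$, put
\[
X(u)=\{u\},\qquad
Y(v)=\{v\}\cup\bigl(U\setminus\{(y,r),\ (\varphi(x,y,z),r+1)\}\bigr).
\]
Let $K_U$ be the set of words $(t_1,1)(t_2,2)\cdots(t_p,p)$ over $U$ such that
\[
t_1\cdots t_p\in{\vdash}\,(q_0,\$)\,\beta^*\,{\dashv}\,(\Delta\setminus\{\vdash,\dashv\})^*.
\]
Let $K_V$ be the set of words over $V$ of the form
\[
(y_0,y_1,y_2,1)(y_1,y_2,y_3,2)\cdots(y_{q-1},y_q,y_{q+1},q),
\qquad y_1={\vdash},\quad y_q\in F\times\Gamma.
\]
Finally, let $L_T$ be the set of positions $w$ of Definition~\ref{def:w} for which $m,g,h\ge1$ are arbitrary, $X_i=X(u_i)$ with $u_1\cdots u_p\in K_U$, and $Y_i=Y(v_i)$ with $v_1\cdots v_q\in K_V$. Let $L'_T$ be the set of the corresponding positions~$w'$.

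\begin{lemma}\label{lem:sf}
The languages $L_T$ and $L'_T$ are star-free, and automata for them can be computed from~$T$.
\end{lemma}

\begin{proof}
Recall that a language is \emph{local} if it is specified by its allowed first letters, last letters and factors of length two. The language $K_V$ is local. Cutting after the symbol $\dashv$ shows that $K_U$ is a finite union of products of two local languages.

The parameters $m,g,h$ and the two words are chosen independently. So $L_T$ and $L'_T$ are finite unions of products of fixed words and of languages $\theta(K)$ or their mirror images. Here $K$ is local, and the morphism $\theta$ sends distinct letters to distinct cells, written over $\{\ta,\tb\}$. A cell has exactly one pile of size $2$, at its end, so the boundaries between cells can be recognized locally. Membership in $\theta(K)$ is therefore determined by the prefix, the suffix and the factors of some bounded length. Such languages are star-free~\cite{MP}, and star-free languages are closed under union, product and mirror image. All these constructions are effective.
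\end{proof}

\begin{proposition}\label{prop:halts}
The following are equivalent: $T$ halts on the empty input; $L'_T$ contains a $\P$-position of $G$; $L_T$ contains an $\N$-position of $G$.
\end{proposition}

\begin{proof}
The last two statements are equivalent by Proposition~\ref{prop:N}. For a position of $L'_T$, put $k=2m$. The two disjointness requirements in \eqref{eq:C} say that, for $1\le i\le q$, the letters $(t_{d+i},d+i)$ and $(t_{d+k+i},d+k+i)$ both belong to
\begin{equation}\label{eq:two}
\bigl\{(y_i,i),\ (\varphi(y_{i-1},y_i,y_{i+1}),i+1)\bigr\}.
\end{equation}

Suppose that $T$ halts. Choose $m$ with $k\equiv1\pmod3$, large enough for some $s_q$ to lie in $F\times\Gamma$. Take $p=k+q+1$, $t_i=s_i$, $y_i=s_i$, $h=m+1$ and $g=m+h$. This defines a position $w'\in L'_T$ with $d=0$ that satisfies \eqref{eq:C}. It is a $\P$-position by Proposition~\ref{prop:P}.

Conversely, let $w'\in L'_T$ be a $\P$-position, so that \eqref{eq:C} holds. For $i=1$, the set \eqref{eq:two} is $\{(\vdash,1),(\dashv,2)\}$. Each of $\vdash$ and $\dashv$ occurs exactly once in $t_1\cdots t_p$. Hence $d=0$, $t_{k+1}={\dashv}$ and $k\equiv1\pmod 3$. In particular $t_j=s_j$ for $1\le j\le k+1$. Comparing the residues modulo $3$ in \eqref{eq:two} now gives
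\[
t_i=y_i,\qquad t_{i+k}=\varphi(y_{i-1},y_i,y_{i+1})\qquad(1\le i\le q).
\]
Thus $t_j=\varphi(t_{j-k-1},t_{j-k},t_{j-k+1})$ for $k+2\le j\le q$, and by induction $t_j=s_j$ for $1\le j\le q$. So $s_q=y_q$ lies in $F\times\Gamma$, and $T$ halts.
\end{proof}

\subsection{Three rules are necessary and sufficient}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (i) follows from Lemma~\ref{lem:sf} and Proposition~\ref{prop:halts}.

For part (ii), consider first a game $\{\ta^k,\tb^\ell\}$. Its $\P$-positions and its $\N$-positions are recognized by pushdown automata that are explicitly built from $k$ and $\ell$ in \cite[Theorem~8 and Remark~9]{DMPR}. It is decidable whether a context-free language meets a regular one.

In any other game with at most two rules, some letter, say $\tb$, has no rule. A position is then a disjunctive sum of piles of a finite subtraction game. The Grundy value of a pile is at most $2$ and is determined by a bounded number of preceding values. The sequence of these values is therefore eventually periodic, with computable preperiod and period. So one can build a finite automaton that computes the nim-sum of the values of the piles, and both questions are decidable.
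\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cf}]
If either set were context-free, a grammar for it would let us decide whether it meets a given regular language, contrary to Theorem~\ref{th:main}(i).
\end{proof}

\section{Regularity of the winning positions is undecidable}\label{sec:regular}

Problem~\ref{pb:regular} involves all words, including those that code no configuration of a machine. To control them, we let the game run the machine \emph{backwards}. The padding symbols and the forced replies of the second player are adapted from \cite[Section~5]{DMPR}. The argument is also close in spirit to the undecidability of finiteness and context-freeness for congruence classes of Church--Rosser systems~\cite{NOR}.

\subsection{A game that undoes a computation}

Let $T$ be as in Section~\ref{sec:main}. We may assume that, if $T$ does not halt, then it visits its first square infinitely often: after each step, let it mark its square, walk to $\$$ and come back.

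The \emph{ordinary letters} are those of $\Gamma$, a padding symbol $\#$, an end marker $\dashv$, and two \emph{heads} $\hr q$ and $\hl q$ for each state $q$. We define productions $u\Rightarrow v$ as follows. For every state $q$, we have
\[
\hr q\,\#\Rightarrow\#\#\#\,\hr q,\qquad
\#\,\hl q\Rightarrow\hl q\,\#\#\#,\qquad
\hr q\,{\dashv}\Rightarrow\#\,\hr q\,\beta\,{\dashv}.
\]
For $u=\hr p\,\alpha$ and for $u=\alpha\,\hl p$, where $\alpha\in\Gamma$, we have
\[
u\Rightarrow\gamma\,\#\#\,\hr q\quad\text{if }\delta(p,\alpha)=(q,\gamma,\text{right}),\qquad
u\Rightarrow\hl q\,\#\#\,\gamma\quad\text{if }\delta(p,\alpha)=(q,\gamma,\text{left}).
\]
In every production, $|u|=2$, $|v|=4$, and each side has exactly one head. At most one production applies to a word with one head. Starting from $c_0=\hr{q_0}\,\$\,{\dashv}$, we obtain a unique maximal sequence $c_0\Rightarrow c_1\Rightarrow\cdots$. Along it, the head crosses the padding up to the next tape symbol, creating a blank if needed, and then performs a transition of~$T$. The sequence is finite if and only if $T$ halts.

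The game $H_T$ uses the ordinary letters, a separator $\sep$, a letter $\bullet$, and a letter $[u]$ for each production $u\Rightarrow v$. Its rules are
\begin{gather}
v\longrightarrow[u]\dd\quad\text{and}\quad[u]\dd\longrightarrow u
\qquad\text{for each production }u\Rightarrow v,\label{eq:back}\\
\sep\,c_0\,\sep\longrightarrow\sep\sep.\label{eq:win}
\end{gather}
This game is strongly terminating.

\begin{lemma}\label{lem:H}
If $T$ halts, then the Grundy function of $H_T$ is bounded and is computed by a finite automaton. If $T$ does not halt, then the set of $\N$-positions of $H_T$ is not context-free.
\end{lemma}

\begin{proof}
Let $O$ be the set of words that can be reduced to $c_0$ by the rules \eqref{eq:back}. Whenever $c_t\Rightarrow c_{t+1}$, there is a word $c'_t$ without a head such that $c_{t+1}\longrightarrow c'_t\longrightarrow c_t$. Under the rules \eqref{eq:back}, the only predecessor of $c_t$ is $c'_t$, if it exists, and the only predecessor of $c'_t$ is $c_{t+1}$. So $O$ consists exactly of the words $c_t$ and~$c'_t$.

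The separators cut any position into \emph{segments}. They are never created or removed, and each move changes one segment, so the position is the disjunctive sum of its segments. Let $\mu(x)$ be the number of occurrences of factors of the form $[u]\dd$ in a segment $x$. Each rule \eqref{eq:back} changes $\mu$ by exactly one, and $\mu$ vanishes when no move is left. Rule \eqref{eq:win} can eventually be applied to a segment only if this segment lies between two separators and belongs to $O$. Every other segment $x$ therefore has Grundy value $\mu(x)\bmod2$.

If $T$ halts, then $O$ is finite. A finite automaton can then compute the value of each segment, and the nim-sum of these values.

Suppose that $T$ does not halt, and let $x$ be a word of ordinary letters. If $x$ is none of the $c_t$, then $\sep x\sep$ has value $\mu(x)=0$. On the other hand, the first player wins $\sep c_t\sep$. For $t\ge1$ she moves to $\sep c'_{t-1}\sep$, where the only reply leads to $\sep c_{t-1}\sep$, and for $t=0$ she applies \eqref{eq:win}.

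Intersect the set of $\N$-positions with the regular set of words $\sep x\sep$ in which $x$ consists of ordinary letters and starts with $\$\,\hl q$ for some $q$. We obtain $\{\sep c_t\sep: t\in J\}$, where $J$ is the infinite set of times at which the head returns to the first square. The block of padding between the first two tape symbols grows at each return, and the head must cross it before the next return. So the gaps between consecutive elements of $J$ tend to infinity. As $|\sep c_t\sep|=2t+5$, the set of lengths of this infinite language contains no infinite arithmetic progression. By the pumping lemma it is not context-free, and neither is the set of $\N$-positions.
\end{proof}

\subsection{Two letters are enough}

\begin{proof}[Proof of Theorem~\ref{th:regular}]
We first show that Problem~\ref{pb:regular} is recursively enumerable. For a language $Z$, let $\operatorname{Pre}(Z)$ be the set of words with a move into $Z$. If $Z$ is regular, then $\operatorname{Pre}(Z)$ is effectively regular. By induction on the length of words, the set of $\N$-positions is the only language $Z$ such that $Z=\operatorname{Pre}(\overline Z)$, where $\overline Z$ is the complement of $Z$. This equation is decidable for regular $Z$, so it suffices to test all finite automata in turn.

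For hardness, let $x_1,\ldots,x_r$ be the letters of $H_T$, and define a morphism $\kappa$ by
\[
\kappa(x_i)=\ta\ta\,\tb^i\,\ta\,\tb^{r+1-i}.
\]
These codewords have the same length, end with $\tb$, and contain $\ta\ta$ only as a prefix. Hence distinct occurrences of codewords never overlap. Let $\widehat H_T$ have a rule $\kappa(u)\longrightarrow\kappa(v)$ for each rule $u\longrightarrow v$ of $H_T$. It is a strongly terminating game over $\{\ta,\tb\}$.

Every word over $\{\ta,\tb\}$ splits uniquely into maximal runs of consecutive codewords and gaps that contain no codeword. A move takes place inside one run. No run ever becomes empty, because the rules have non-empty right-hand sides. Since codewords cannot overlap, the gaps stay the same throughout the play. A position of $\widehat H_T$ is thus the disjunctive sum of the positions of $H_T$ coded by its runs.

If $T$ halts, then by Lemma~\ref{lem:H} a finite automaton can decode the runs and compute the nim-sum of their Grundy values. The $\N$-positions of $\widehat H_T$ then form a regular language. If $T$ does not halt, this language is not even context-free, because its inverse image under $\kappa$ is the set of $\N$-positions of $H_T$. So $T\mapsto\widehat H_T$ reduces the halting problem to Problem~\ref{pb:regular}.
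\end{proof}

\section{Perspectives}

Theorem~\ref{th:main} determines how many rules a taking-and-merging game needs for Problem~\ref{pb:exists} to become undecidable. It does not classify the games with three rules, and we do not claim that the exponents $4$ and $14$ are the smallest possible. Our construction depends on piles that cannot be emptied and on separators that cannot be erased one at a time. It therefore leaves open the following case, which includes the games $\{\ta,\ta^2,\tb\}$ and $\{\ta,\ta^2,\ta^3,\tb\}$ solved in~\cite{DMPR}.

\begin{question}
Is Problem~\ref{pb:exists} decidable for taking-and-merging games with the rule $\tb\longrightarrow\varepsilon$?
\end{question}

The games used for Theorem~\ref{th:regular} have rules with non-empty right-hand sides, which suggests a second question.

\begin{question}
Is Problem~\ref{pb:regular} decidable for taking-and-merging games?
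\end{question}

\end{document}
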